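# Mean Estimation with Unknown Covariance: The Breakdown Point of Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d$-dimensional Gaussian with unknown covariance when a large fraction of the $n$ observations is arbitrarily corrupted. Without computational limits, $O(d)$ observations withstand any fraction below $1/2$. We determine how much an efficient algorithm can withstand. The answer is $0$ for $n\ll d^2$, $1/3$ for $d^2\ll n\ll d^4$, $7/15$ for $d^4\ll n\ll d^6$, and $1/2$ for $n\gg d^6$. These values are attained by a deterministic, affine equivariant, spectral algorithm. They cannot be exceeded in the statistical query or low-degree models, even if only the mean is wanted. Beyond one half, the same algorithm returns a list of optimal length and attains the optimal sample exponent for list decoding.

**Keywords:** Robust Statistics, Breakdown Point, Mean Estimation, List Decoding, Statistical Queries

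## I. Introduction

Data sets with many variables cannot be screened by eye. A group of corrupted observations may look ordinary in every coordinate and still decide the outcome of an analysis. The first question about an estimator is then how large a corrupted fraction it survives. This fraction is its *breakdown point*.

For multivariate location and scatter, the statistical answer has been known since the 1980s. There are affine equivariant estimators whose breakdown point tends to $50\%$ [1], [2]. No efficient way to compute them in high dimension is known. Recent algorithms do run in polynomial time, but they tolerate only a small fraction of outliers, or measure error against a known scale, or use $d^C$ observations for an undetermined $C$. It has remained open what breakdown point an efficient algorithm can reach with a given amount of data.

In this paper we answer this question for Gaussian data. Two features of the setting matter: (1) *the covariance is unknown and arbitrary*, and error is measured in the norm it defines; (2) *the corrupted fraction is large*, so the analysis cannot give up constant factors in it. An estimator survives if its error is bounded independently of the dimension and of the outliers.

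### The Main Result

With $n=d^a$ observations, the breakdown point of efficient algorithms is a step function of $a$.

| Sample exponent | $1<a<2$ | $2<a<4$ | $4<a<6$ | $a>6$ |
|---|---|---|---|---|
| Unlimited computation | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Efficient algorithms | $0$ | $1/3$ | $7/15$ | $1/2$ |

The value $0$ was known [3], [4]. We give an algorithm attaining the other three values, and matching lower bounds for statistical query algorithms and low-degree tests. The algorithm repeatedly standardizes the data and looks for a polynomial that behaves as it could not under a Gaussian. It uses this polynomial to remove weight from some points, or to split the data in two.

### Organization and Notation

Section II reviews earlier work. Section III gives the model, the algorithm and its guarantees. Section IV proves the lower bound, and Section V analyzes the algorithm. Two technical proofs are in the appendix.

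We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The monic Hermite polynomials are $\mathrm{He}_j$, and $h_j=\mathrm{He}_j/\sqrt{j!}$ are orthonormal under $\mathcal N(0,1)$. The symmetric Hermite tensors $H_j$ are defined by
$$e^{s^\top x-\|s\|^2/2}=\sum_{j\ge0}\langle H_j(x),s^{\otimes j}\rangle/j!.$$
They satisfy $\langle H_j(x),u^{\otimes j}\rangle=\mathrm{He}_j(u^\top x)$ for unit $u$, and $\mathbb E\langle A,H_j(g)\rangle^2\le j!\,\|A\|_F^2$ for $g\sim\mathcal N(0,I)$. We identify a $d^a\times d^b$ matrix with a tensor of order $a+b$. Throughout, $d\ge2$.

## II. Relation to Past Work

*Classical Estimators:* Maronna's M-estimators are tractable, but their breakdown point is of order $1/d$ [5]. The Stahel–Donoho estimator [1] and the minimum volume ellipsoid [2] reach $50\%$. The first requires a search over all directions, and the second is NP-hard to compute [6]. The known approximation algorithm for it loses a volume factor exponential in $d$ [7].

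*Small Contamination:* Efficient robust estimation of a general Gaussian goes back to [8], [9], and $\tilde O(d^2)$ observations suffice when the corrupted fraction is a sufficiently small constant [10]. We show that the limit at this sample size is exactly $1/3$.

*Known Scale:* When the covariance is known or bounded and the error is Euclidean, filtering reaches breakdown point $1/2$ [11], [12]. Chen, Sridharan and Steurer [13] obtain optimal error rates up to that point, including for Gaussians with known covariance. These guarantees do not adapt to directions in which the authentic data have very small variance. Such directions are the source of our thresholds.

*List Decoding:* When only a fraction $\alpha$ is authentic, Ivkov and Kothari [14] use sum-of-squares programs to list-decode a general Gaussian from $d^{\mathrm{poly}(1/\alpha)}$ observations. This is the closest earlier result. It shows that some polynomial suffices, but does not determine the exponent. The spectral algorithm of [15] controls the relative Frobenius error, which allows the variance to be overestimated by any factor in a few directions.

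*Borrowed Techniques:* Our removal step is the fractional form (see [12]) of the rule of Xu, Caramanis and Mannor [16], which removes a point with probability proportional to its score. Splitting the data comes from the multifilter of [17], and filtering with many singular directions at once appears in [18]. Lemma 5 is a form of the certificate in [15]. Improving a direction using Hermite tensors computed on thin bands follows the halfspace learner of [19]. The lower bound uses the hidden-direction method and Gauss–Hermite quadrature, as in [3]; see [20] for related instances. Our contribution is an algorithm whose tolerance and sample size both meet these instances exactly.

## III. Remove-or-Split: The Algorithm

### A. Problem Setup

- The clean sample is $z_i=\mu+\Sigma^{1/2}g_i$, $i=1,\dots,n$, with $g_i\sim\mathcal N(0,I_d)$ independent. Both $\mu$ and $\Sigma\succ0$ are unknown.
- An adversary inspects the sample and replaces at most $\varepsilon n$ points by arbitrary ones. The other points are *authentic*. We put $\alpha=1-\varepsilon$.
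- We observe the resulting points $y_1,\dots,y_n$.

A pair $(\hat\mu,\hat\Sigma)$ is *$R$-accurate* if
$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le R,\qquad R^{-1}\Sigma\preceq\hat\Sigma\preceq R\,\Sigma. \tag{1}$$
For $\alpha\le1/2$ we ask for a list containing such a pair. The list needs $\lfloor1/\alpha\rfloor$ entries in general, since the data may consist of that many distant Gaussian samples.

#### Asymptotic Scaling

We fix $\varepsilon$ and $a>1$, set $n=\lceil d^a\rceil$, and let $d\to\infty$. An estimator *withstands* $\varepsilon$ if, for some $R$ independent of $d$, it satisfies the first inequality in (1) with probability $0.9$, for all large $d$, all $(\mu,\Sigma)$ and all adversaries.

The minimum distance method [21] withstands every $\varepsilon<1/2$. Indeed, a Gaussian that best fits the empirical measures of all slabs differs from the true one by at most $2\varepsilon+O(\sqrt{d/n})$ on every slab. This is bounded away from $1$, which gives (1) direction by direction.

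### B. Key Idea and Main Algorithm

The thresholds come from one extremal quantity. For even $k\ge0$ let
$$\lambda_k=\frac{k!!}{(k+1)!!},\qquad\text{so that}\qquad(\lambda_0,\lambda_2,\lambda_4,\lambda_6)=\Big(1,\frac23,\frac8{15},\frac{16}{35}\Big).$$

**Lemma 1.** *For even $k$, the function $K_k(t)=\sum_{j=0}^kh_j(t)^2$ has minimum value $K_k(0)=1/\lambda_k$.*

The proof is in the appendix. For example, $K_2(t)=(3+t^4)/2$.

Fix an even $k\ge2$ with $\lambda_k<\alpha$. The algorithm uses constants $\delta,\theta,\Lambda,\gamma,B,m,\xi,\kappa$, which depend only on $\alpha$ and $k$ and are specified in Section V. We put $\tau=\theta^{\lceil1/\theta\rceil}$ and $N=\lceil2\Lambda/\gamma\rceil$.

A *state* is a weight vector $\omega\in[0,1/n]^n$. We write $\omega(f)=\sum_i\omega_if(y_i)$, use the same notation for events, and put $|\omega|=\omega(1)$. There are two kinds of *move*.

- *Removal with score $f\ge0$* multiplies each positive $\omega_i$ by $1-f(y_i)/f_{\max}$, where $f_{\max}$ is the maximum of $f$ on the support of $\omega$.
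- *Splitting along a set* replaces $\omega$ by its restrictions to that set and to its complement.

For a polynomial $p$ of degree at most two, let $s(p)^2=\min_c\omega((p-c)^2)$. We call $p$ a *witness* if $s(p)>0$ and, for some $t$,
$$\omega\big(|p-t|\le\tau s(p)\big)\ge\alpha/2 .$$
This can be checked by sorting. To *resolve* a witness, put $q=(p-t)/s(p)$ and choose $r\in\{\theta,\theta^2,\dots,\tau\}$ with $\omega(r<|q|\le r/\theta)\le\theta$. Such an $r$ exists because these $\lceil1/\theta\rceil$ events are disjoint. If $\omega(|q|>r)\ge\alpha/2$, split along $\{|q|\le r\}$. Otherwise remove with score $q^2$.

> **Algorithm 1: Remove-or-Split**
>
> **Input:** $y_1,\dots,y_n$, $\alpha$, $k$. **Output:** a list of pairs $(\hat\mu,\hat\Sigma)$.
>
> Start from $\omega\equiv1/n$ and process each state as follows. As soon as a move is made, abandon the current state and process the resulting state or states.
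>
> 1. Discard $\omega$ if $|\omega|<\alpha-\delta$ or its weighted covariance is singular. Otherwise pass to affine coordinates $x$ with $\omega(x)=0$ and $\omega(xx^\top)=|\omega|I$.
> 2. Find a symmetric $M$ with $\|M\|_F=1$ that maximizes $s(x^\top Mx)$. If $x^\top Mx$ is a witness, resolve it.
> 3. Grow a tree of unit vectors to depth $\lceil4/\kappa^2\rceil$, starting from the first coordinate vector. At each node $w$:
>    - (a) If $w^\top x$ is a witness, resolve it.
>    - (b) Partition $[-\Lambda,\Lambda]$ into $N$ intervals of length at most $\gamma$. For each interval $J$ and each $1\le j\le2k$, form $T=\omega\big(\mathbf 1\{w^\top x\in J\}H_j(x)\big)$ as a $d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}$ matrix. Let $T_m$ be its best approximation of rank at most $m$. If $\|T_m\|_F>B/\delta$, remove with score $|\langle T_m,H_j(x)\rangle|$.
>    - (c) Reshape each $T_m$ into a $d\times d^{j-1}$ matrix. For each left singular vector $e$ with singular value at least $\xi/4$, add the normalizations of $w\pm\kappa\big(e-(e^\top w)w\big)$ as children of $w$.
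> 4. If no move was made, add the weighted mean and covariance of $\omega$, in the original coordinates, to the list.

#### Intuition

After standardization, the authentic points cannot have a large variance in any direction. The danger is a *thin* direction $v$, in which they sit near a single value $t$ while the outliers supply the variance.

By Lemma 1, some polynomial of degree $k$ has mean square $1$ under $\mathcal N(0,1)$ and square at least $1/\lambda_k$ at $t$. Its mean square on the data is then about $\alpha/\lambda_k$ or more, which exceeds $1$. Outliers cannot cancel this excess, since a square is nonnegative. Hence some moment of order at most $2k$ is non-Gaussian along $v$.

With about $d^k$ points, the moment tensor of order $2k$ is dominated by noise in Frobenius norm. As a square matrix, however, its noise is small in operator norm, so its leading singular vectors still carry information about $v$. Step 3 uses them to approach $v$ until $w^\top x$ becomes a witness.

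**Theorem 1 (Finite Sample Performance).** *Let $k\ge2$ be even and $\alpha>\lambda_k$. There are constants $C,R$, depending only on $\alpha$ and $k$, with the following property. If $n\ge Cd^k\log d$, Algorithm 1 uses at most $Cn^4$ operations and returns at most $\lfloor1/\alpha\rfloor$ pairs. With probability at least $0.9$, whatever the adversary does, one of them is $R$-accurate and satisfies $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le R$.*

We count real arithmetic operations, and charge $O(pq\min(p,q))$ for the SVD of a $p\times q$ matrix.

For $\alpha>1/2$ the list has one entry. Taking $k=2,4,6$ gives the first part of the next theorem. The second part follows from Theorem 3 with $k=0,2,4$, and from the fact that no single estimate withstands $\varepsilon>1/2$.

**Theorem 2 (Breakdown Point).** *Let $\varepsilon^*(a)$ equal $0$, $1/3$, $7/15$ and $1/2$ on $(1,2)$, $(2,4)$, $(4,6)$ and $(6,\infty)$, respectively, and let $n=\lceil d^a\rceil$.*

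1. *Algorithm 1 withstands every $\varepsilon<\varepsilon^*(a)$.*
2. *No statistical query algorithm with sample size $n$ and polynomially many queries withstands any $\varepsilon>\varepsilon^*(a)$.*

**Remark 1.** The steps continue past one half. For $\lambda_k<\alpha<\lambda_{k-2}$, Theorems 1 and 3 show that the sample exponent of efficient list decoding is exactly $k$. By Wallis's formula, $k\sim\pi/(2\alpha^2)$ as $\alpha\to0$.

**Remark 2.** The coordinates in step 1 are determined up to an orthogonal map. Fix it by applying Gram–Schmidt to the standardized points in index order. These coordinates are then unchanged by invertible affine maps of the input, so the estimator is exactly affine equivariant.

## IV. The Computational Lower Bound

A statistical query algorithm *with sample size $n$* accesses a distribution $P$ through the oracle $\mathrm{VSTAT}(n)$ [22]. Given $\phi:\mathbb R^d\to[0,1]$ with $p=\mathbb E_P\phi$, the oracle returns any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. Contamination here means that $P\ge\alpha\,\mathcal N(\mu,\Sigma)$ as measures.

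**Theorem 3.** *Fix an even $k\ge0$, $\alpha\in(0,\lambda_k)$ and $\zeta\in(0,1)$. Put $\ell=2k+4$ and $R=d^{\zeta/4}$, and let $d\le n\le d^{k+2-\zeta}$. Call an algorithm successful if, on every instance, with probability $0.9$ it returns a list of $\mathrm{poly}(d)$ vectors one of which satisfies $\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le R$. For large $d$:*

1. *No statistical query algorithm with sample size $n$ and at most $\exp(d^{\zeta/\ell}/4)$ queries is successful.*
2. *There is a testing problem on $2n$ observations that any successful $n$-sample algorithm solves, with polynomial overhead and error probability at most $0.2+o(1)$. For every polynomial $\Psi$ of degree at most $d^{\zeta/\ell}$ in these observations, the means of $\Psi$ under the two hypotheses differ by $o(1)$ times its null standard deviation.*

*Proof.* **The instance.** Let $Q_0$ be the Gauss–Hermite rule with $k+1$ nodes [23]. It is symmetric, it matches $\mathcal N(0,1)$ in all moments of order at most $2k+1$, and its mass at $0$ is $1/K_k(0)=\lambda_k$. Its moment of order $2k+2$ is too small by $(k+1)!$, because $\mathrm{He}_{k+1}^2$ vanishes at the nodes.

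Fix $\beta>0$ with $\alpha'=(1-\beta)\lambda_k>\alpha$. Let $U_L$ be uniform on $\{L\le|x|\le L+1\}$. For $0<\sigma\le t\le1/2$ consider the measure
$$(1-\beta)\Big[Q_0*\mathcal N(t,\sigma^2)+\frac{(k+1)!}{L^{2k+2}}\,U_L\Big]+\beta\,\mathcal N(0,1).$$
Its moments of orders $0,\dots,2k+3$ are within $O(t+1/L)$ of the Gaussian ones. For the last order this uses the symmetry of $U_L$.

These errors can be cancelled by adding a signed polynomial density of degree $2k+3$ on $[-1,1]$, since the Gram matrix of the monomials is invertible. This density has size $O(t+1/L)$. Fix $t$ small and $L$ large, so that it is dominated by $\beta\,\mathcal N(0,1)$, and set $\sigma=t/(2R)$.

We obtain a probability law $Q\ge\alpha'\mathcal N(t,\sigma^2)$. Its Hermite coefficients $a_j=\mathbb E_Qh_j$ vanish for $1\le j<\ell$. Its chi-square divergence from $\mathcal N(0,1)$ is $\chi=\sum_{j\ge\ell}a_j^2=O(1/\sigma)=O(d^{\zeta/4})$.

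For a uniformly random unit vector $v$, let $P_v$ be the product of $Q$ along $v$ and the standard Gaussian on $v^\perp$. Then
$$P_v\ge\alpha'\,\mathcal N\big(tv,\;I-(1-\sigma^2)vv^\top\big).$$
An estimate with error at most $R$ for this Gaussian must satisfy
$$\|\hat\mu\|\le R+1,\qquad v^\top\hat\mu\ge t/2. \tag{2}$$
With $P_0=\mathcal N(0,I)$ and $D_v=dP_v/dP_0-1$, we have
$$\mathbb E_{P_0}D_uD_v=\sum_{j\ge\ell}a_j^2(u^\top v)^j\le\chi\,|u^\top v|^\ell. \tag{3}$$

**Part 1.** Answer each query $\phi$ by $p_0=\mathbb E_{P_0}\phi$. Put $p=\mathbb E_{P_v}\phi$ and $\Delta(v)=p-p_0$. The answer is valid whenever $2n\Delta^2\le\mathrm{Var}_{P_0}\phi$. Indeed, then $2n\Delta^2\le p_0(1-p_0)\le p(1-p)+|\Delta|$, so either $|\Delta|\le1/n$ or $n\Delta^2\le p(1-p)$.

Let $\Omega$ be the set of $v$ with $\Delta(v)>\sqrt{\mathrm{Var}_{P_0}\phi/(2n)}$, and suppose it has measure $\pi_\Omega>0$. By Cauchy–Schwarz, (3) and the bound $\Pr(|u^\top v|>s)\le2e^{-ds^2/2}$,
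$$\frac1{2n}<\mathbb E_{P_0}\big(\mathbb E_{v\in\Omega}D_v\big)^2\le\chi\Big(s^\ell+\frac{2e^{-ds^2/2}}{\pi_\Omega}\Big).$$
Take $s=d^{-1/2+\zeta/(2\ell)}$. Then $\chi s^\ell\le1/(4n)$ for large $d$, so $\pi_\Omega\le8n\chi\exp(-d^{\zeta/\ell}/2)$. The same bound holds for negative deviations.

Hence all answers are valid with probability $1-o(1)$. The output computed from these answers is independent of $v$. Each of its entries satisfies (2) with probability $e^{-\Omega(d/R^2)}$, so the algorithm fails.

**Part 2.** The problem is to distinguish $P_0$ from $P_v$. Divide the observations into two halves. Apply an independent uniformly random orthogonal map to each half, run the algorithm, undo the map, and drop entries of norm above $R+1$. Declare $P_v$ if some two entries, one from each list, have inner product at least $t^2/8$.

Under $P_0$ the lists are independent and orthogonally invariant in law. All inner products are then $O(R^2\sqrt{\log d/d})=o(1)$ with high probability.

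Under $P_v$, given $v$, the lists are independent and invariant under orthogonal maps fixing $v$. The same bound therefore holds for the components orthogonal to $v$. Each half has at least $\alpha n$ authentic points with probability $1-o(1)$. So with probability at least $0.8-o(1)$ both lists contain an entry satisfying (2), and the test is correct.

Finally, let $D=d^{\zeta/\ell}$. Following the standard computation [24], the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared norm
$$\sum_{j_1+\dots+j_{2n}\le D}\mathbb E(u^\top v)^{\sum_ij_i}\prod_ia_{j_i}^2\le\big(1+\chi(D/d)^{k+2}\big)^{2n}=1+o(1).$$
Here $u,v$ are independent and uniform, and we used $\mathbb E(u^\top v)^j\le(j/d)^{j/2}$. Cauchy–Schwarz gives the claim about $\Psi$. ∎

## V. Proof of the Main Result

The proof of Theorem 1 has three steps.

1. The clean sample is regular: (a) quadratics and Hermite tensors obey uniform bounds, and (b) the tensor bound survives the changes of coordinates made by the algorithm.
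2. Every move preserves the authentic points, up to a small fraction of the weight it gives up.
3. If there is a thin direction, the algorithm makes a move. A final state that retains the authentic points is therefore accurate.

We first fix the constants. The Carbery–Wright inequality [25] gives an absolute $c_0$ such that $\Pr\big(|q|\le s(\mathbb Eq^2)^{1/2}\big)\le c_0\sqrt s$ for every nonzero polynomial $q$ of degree at most two in a Gaussian vector. Choose $\delta,\theta>0$ with
$$\delta\le\min\Big\{\frac\alpha8,\frac{\alpha-\lambda_k}4\Big\},\qquad\Big\lfloor\frac1{\alpha-\delta}\Big\rfloor=\Big\lfloor\frac1\alpha\Big\rfloor,\qquad c_0\theta^{1/4}+3\theta\le\frac{\alpha\delta}2 .$$
Next set
$$C_1=\frac4{\alpha\theta},\qquad C_2=C_1\sqrt{12/\delta},\qquad F=C_1+C_2\Big(1+\frac2{\tau\sqrt\alpha}\Big),$$
$$B=\big((2k+1)F\big)^{2k}\big(\sqrt{(2k)!}+1\big),\qquad\Lambda=\sqrt{2/\delta},\qquad\rho=\frac\tau6\sqrt{\alpha\delta/C_1}.$$

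If $p$ is a univariate polynomial of degree at most $k$ with mean square $1$ under $\mathcal N(0,1)$, then $p^2=1+\sum_{j=1}^{2k}c_j\mathrm{He}_j$. By compactness there is a $C_3\ge1$ that, for all such $p$, bounds every $|c_j|$ and bounds $|(p^2)'|$ on $[-\Lambda,\Lambda]$. Finally set
$$\gamma=\frac{\rho\delta}{6C_3},\quad\xi=\frac{\delta}{4kNC_3},\quad m=\Big\lceil\Big(\frac{2B}{\delta\xi}\Big)^2\Big\rceil,\quad\kappa=\frac{\rho\xi\delta}{4B},\quad\sigma_0=\gamma\sqrt{\delta/2}.$$

### A. Step 1a

Let $P_n$ denote the average over the whole clean sample, and let $\|q\|_G^2$ be the mean square of $q$ under the true Gaussian. The authentic part of every state is dominated by $P_n$.

**Lemma 2.** *If $n\ge Cd^k\log d$, the following hold together with probability at least $0.9$.*

*(I) $P_nq^2\le2\|q\|_G^2$ for every $q$ of degree at most two.*

*(II) For every such $q$ and every $r>0$, if $P_n(|q|\le r)>\alpha\delta/2$, then $\|q\|_G\le r/\sqrt\theta$.*

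*(III) For all $0\le a,b\le k$ and all $d^a\times d^b$ matrices $A$,*
$$\frac1n\sum_{i=1}^n|\langle A,H_{a+b}(g_i)\rangle|\le\sqrt{(2k)!}\,\|A\|_F+\frac{\|A\|_*}{\sqrt m}.$$

The proof is in the appendix. From now on we assume (I)–(III), and the rest of the argument is deterministic. Statements (I) and (II) hold in any affine coordinates.

### B. Step 1b

**Lemma 3.** *Suppose that in some affine coordinates the clean points are $x=\nu+Lg$, where $\|\nu\|$, $\|L\|$ and $\|LL^\top-I\|_F$ are at most $F$. Let $j\le2k$, and let $A$ be a $d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}$ matrix of rank at most $m$. Then $P_n|\langle A,H_j(x)\rangle|\le B\|A\|_F$.*

*Proof.* Put $W=LL^\top-I$. The generating function factors as
$$e^{s^\top x-\|s\|^2/2}=e^{s^\top\nu}\;e^{s^\top Ws/2}\;e^{(L^\top s)^\top g-\|L^\top s\|^2/2}.$$
Differentiating $j$ times at $s=0$ writes $H_j(x)$ as a sum of at most $(2k+1)^{2k}$ terms. In each term some indices carry $\nu$, some pairs of indices carry $W$, and the remaining $c$ indices carry $L^{\otimes c}H_c(g)$.

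The inner product of $A$ with such a term is $\langle A',H_c(g)\rangle$. Here $A'$ has at most $k$ row indices and $k$ column indices, and is obtained from $A$ by at most $2k$ operations. Each operation contracts an index with $\nu$, applies $L^\top$ to an index, or contracts two indices with $W$.

Each operation multiplies the Frobenius norm by at most $F$. The same holds for the nuclear norm, and it suffices to check this on a rank-one matrix $pq^\top$. An operation on one side preserves rank one, so the Frobenius bound applies. Contracting a row index and a column index with $W$ gives $P^\top WQ$, where $P,Q$ are reshapings of $p,q$, and $\|P^\top WQ\|_*\le\|p\|\,\|W\|\,\|q\|$.

Hence $\|A'\|_F\le F^{2k}\|A\|_F$ and $\|A'\|_*\le F^{2k}\sqrt m\,\|A\|_F$. Apply (III) and sum over the terms. ∎

### C. Step 2

Call a state *good* if its authentic weight is at least $\alpha-\delta(1-|\omega|)$. The initial state is good. A state obtained from a good one is good if it has lost at most $\delta$ times as much authentic weight as total weight. In particular, a removal preserves goodness when
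$$P_nf\le\delta\,\omega(f). \tag{4}$$

A good state is never discarded. Its authentic weight is at least $\alpha-\delta$. An affine function vanishing on its support has $\|q\|_G=0$, by (II) with $r\to0$, so its covariance is nonsingular.

**Lemma 4.** *Resolving a witness in a good state produces at least one good state.*

*Proof.* We have $\omega(q^2)\ge1$ and $\omega(|q|\le r)\ge\alpha/2$.

Suppose we split. Each part gives up total weight at least $\alpha/2$, so it suffices that one part have authentic weight at most $\alpha\delta/2$. If $\{|q|\le r\}$ has more than this, (II) gives $\|q\|_G\le r/\sqrt\theta$. Then (I) and Markov's inequality give $P_n(|q|>r/\theta)\le2\theta$. By the choice of $r$, the authentic weight of $\{|q|>r\}$ is at most $3\theta\le\alpha\delta/2$.

Suppose we remove. Then $\{|q|\le r\}$ has authentic weight at least $\alpha/2-\delta>\alpha\delta/2$. By (I) and (II), $P_nq^2\le2r^2/\theta\le2\theta\le\delta\,\omega(q^2)$, which is (4). ∎

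Write $\mathcal N(\nu,S)$ for the true Gaussian in the standardized coordinates of the current state.

**Lemma 5.** *In a good state, $S+\nu\nu^\top\preceq C_1I$. If step 2 of the algorithm makes no move, then also $\|S-I\|_F\le F$.*

*Proof.* For unit $u$, Chebyshev's inequality gives $\omega(|u^\top x|>2/\sqrt\alpha)\le\alpha/4$. The complementary event has authentic weight above $\alpha\delta/2$. So (II) gives $\|u^\top x\|_G^2\le C_1$, which is the first claim.

Let $p=x^\top Mx$, with $M$ symmetric and $\|M\|_F=1$. Its Gaussian mean is $\bar p=\langle M,S+\nu\nu^\top\rangle$, and its Gaussian variance is
$$2\|S^{1/2}MS^{1/2}\|_F^2+4\|S^{1/2}M\nu\|^2\le6C_1^2 .$$
By (I), the event $\{|p-\bar p|\le C_2\}$ has authentic weight at least $\alpha-2\delta\ge3\alpha/4$. Thus $p$ is a witness whenever $s(p)\ge C_2/\tau$.

If the maximizer in step 2 is not a witness, then $s(p)<C_2/\tau$ for every $M$. The weighted mean of $p$ is $\operatorname{tr}M$, so
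$$\omega\Big(|p-\operatorname{tr}M|>\frac{2C_2}{\tau\sqrt\alpha}\Big)\le\frac\alpha4 .$$
Some point lies outside this event and satisfies $|p-\bar p|\le C_2$. Hence $|\bar p-\operatorname{tr}M|\le F-C_1$. Maximize over $M$ and use $\|\nu\|^2\le C_1$. ∎

**Corollary 1.** *Some state that reaches step 4 of the algorithm is good.*

*Proof.* Consider a removal in step 3(b) from a good state, with score $f$. Step 2 made no move, so Lemma 5 gives the hypotheses of Lemma 3, and $P_nf\le B\|T_m\|_F$. On the other hand,
$$\omega(f)\ge\langle T_m,T\rangle=\|T_m\|_F^2>(B/\delta)\|T_m\|_F .$$
So (4) holds. Together with Lemma 4, every move from a good state produces a good state. Supports shrink strictly with each move, so this sequence ends at step 4. ∎

### D. Step 3a

Fix a good state that reaches step 4. Suppose, for contradiction, that some unit vector $v$ has $v^\top Sv\le\sigma_0^2$. For a unit vector $w$ with $w^\top v\ge0$, write
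$$v=aw+bu,\qquad a,b\ge0,\quad\|u\|=1,\quad u\perp w .$$

**Lemma 6.** *If $b\le\rho$, then $w^\top x$ is a witness.*

*Proof.* We have $\|w-v\|^2=2(1-a)\le2b^2$ and $\sigma_0\le\rho$. Therefore $\|S^{1/2}w\|\le3\rho\sqrt{C_1}$. By (I),
$$P_n\big(|w^\top(x-\nu)|>\tau\sqrt{\alpha/2}\big)\le\frac{36\rho^2C_1}{\tau^2\alpha}=\delta .$$
The complementary event has weight at least $\alpha-2\delta\ge\alpha/2$, and $s(w^\top x)^2=|\omega|\ge\alpha/2$. ∎

The next lemma is the only place where $\alpha>\lambda_k$ is used.

**Lemma 7.** *If $b>\rho$, then one of the tensors $T$ formed from $w$ in step 3(b) satisfies $|\langle T,u^{\otimes j}\rangle|\ge\xi$.*

*Proof.* Call an authentic point *typical* if
$$|w^\top x|\le\Lambda,\qquad|u^\top x|\le\Lambda,\qquad|v^\top(x-\nu)|\le\gamma .$$
By Chebyshev's inequality under $\omega$, each of the first two conditions excludes weight at most $\delta/2$. By (I), the third excludes authentic weight at most $2\sigma_0^2/\gamma^2=\delta$. The typical points thus have weight at least $\alpha-3\delta\ge\lambda_k+\delta$.

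If two typical points $x,x'$ lie in the same band $\{w^\top x\in J\}$, then
$$|u^\top(x-x')|\le\frac{|v^\top(x-x')|+|w^\top(x-x')|}{b}\le\frac{3\gamma}\rho=\frac\delta{2C_3}.$$

For each band containing a typical point, let $t_J$ be the value of $u^\top x$ at one such point, and define
$$p_J(t)=K_k(t_J)^{-1/2}\sum_{i=0}^kh_i(t_J)h_i(t).$$
This polynomial has mean square $1$ under $\mathcal N(0,1)$. By Lemma 1, $p_J(t_J)^2=K_k(t_J)\ge1/\lambda_k$. So $p_J(u^\top x)^2\ge1/\lambda_k-\delta/2$ at every typical point of the band. All other points contribute nonnegatively. Summing over these bands,
$$\sum_J\omega\big(\mathbf 1\{w^\top x\in J\}\,p_J(u^\top x)^2\big)\ge(\lambda_k+\delta)\Big(\frac1{\lambda_k}-\frac\delta2\Big)\ge1+\frac\delta2 .$$

Expand each $p_J^2$ in Hermite polynomials. The constant terms contribute at most $|\omega|\le1$. There are at most $2kN$ other terms, each of the form $c_j\langle T,u^{\otimes j}\rangle$ with $|c_j|\le C_3$. One of them therefore has $|\langle T,u^{\otimes j}\rangle|\ge\delta/(4kNC_3)=\xi$. ∎

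### E. Step 3b

**Lemma 8.** *If $w$ is a node of depth less than $\lceil4/\kappa^2\rceil$ and $b>\rho$, then some child $w'$ satisfies $v^\top w'\ge v^\top w+\kappa^2/4$.*

*Proof.* Take $T$ from Lemma 7. No move was made, so $\|T_m\|_F\le B/\delta$. Consequently
$$\|T-T_m\|\le\|T_m\|_F/\sqrt m\le\xi/2,\qquad|\langle T_m,u^{\otimes j}\rangle|\ge\xi/2 .$$

Let $s_i$ and $e_i$ be the singular values and left singular vectors of the $d\times d^{j-1}$ reshaping of $T_m$. Then
$$\sum_is_i^2(e_i^\top u)^2\ge\xi^2/4,\qquad\sum_is_i^2\le(B/\delta)^2 .$$
Terms with $s_i<\xi/4$ contribute at most $\xi^2/16$ to the first sum. Hence some $e$ used in step 3(c) has $|e^\top u|\ge\xi\delta/(4B)$.

The vector $e'=e-(e^\top w)w$ is orthogonal to $w$, has norm at most $1$, and satisfies $|v^\top e'|=b|e^\top u|\ge\kappa$. For the appropriate sign,
$$v^\top w'\ge\frac{a+\kappa^2}{\sqrt{1+\kappa^2}}\ge(a+\kappa^2)(1-\kappa^2/2)\ge a+\kappa^2/4 .\qquad∎$$

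*Proof of Theorem 1.* Choose the sign of $v$ so that its inner product with the root is nonnegative. No node gives a witness, so by Lemma 6 every node with $v^\top w\ge0$ has $b>\rho$. Lemma 8 then yields a node of depth $\lceil4/\kappa^2\rceil$ with $v^\top w\ge1$. This node has $b=0$, a contradiction.

Therefore $\sigma_0^2I\preceq S\preceq C_1I$. In standardized coordinates the output of this state is $(0,I)$ and the truth is $(\nu,S)$. The matrix $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ has the same eigenvalues as $S^{-1}$. By Lemma 5,
$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|=\|S^{-1/2}\nu\|\le\frac{\sqrt{C_1}}{\sigma_0},\qquad\|S^{-1}-I\|_F\le\frac F{\sigma_0^2}.$$
All the accuracy claims hold with $R=F/\sigma_0^2$.

The states reaching step 4 have disjoint supports and weight at least $\alpha-\delta$ each. So there are at most $\lfloor1/\alpha\rfloor$ of them.

Every removal deletes a point, and every split divides a support into two nonempty parts. Hence $O(n)$ states are processed. Each tree node has at most $4kN(4B/(\delta\xi))^2$ children, so the size of the tree depends only on $\alpha$ and $k$. Since $d^k\le n$, forming and decomposing each matrix takes $O(n^3)$ operations. ∎

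## VI. Concluding Remarks

We have determined the breakdown point of efficient Gaussian estimation with unknown covariance as a function of the sample exponent. Efficient algorithms do reach the classical $50\%$, but they need about $d^6$ observations where unrestricted ones need $O(d)$. Both the algorithm and the lower bound are governed by the largest mass that a distribution can concentrate near one point while keeping its low-order moments Gaussian.

The lower bounds apply to statistical queries and low-degree tests, and are not unconditional statements about all polynomial-time algorithms. The boundary values $\alpha=\lambda_k$ are not decided. Our constants $C$ and $R$ are very large and grow as $\alpha$ approaches $\lambda_k$. Finding the optimal error within each step remains open.

## Appendix

### A. Proof of Lemma 1

The case $k=0$ is trivial, so let $k\ge2$. Put $r=k+1$, $y=h_r$ and $K=K_k$. We use $y'=\sqrt r\,h_k$, the Hermite equation $y''=ty'-ry$, and the Christoffel–Darboux formula [23]. They give
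$$K=(y')^2-yy''=(y')^2+ry^2-tyy'.$$
Differentiating,
$$K'=tK-yy',\qquad\big(e^{-t^2/2}K'\big)'=-2e^{-t^2/2}yy''. \tag{5}$$
Since $y(0)=0$ and $h_k(0)^2=(k-1)!!/k!!$, we have $K(0)=r\,h_k(0)^2=1/\lambda_k\le r$.

The function $K$ is even and tends to infinity, so it has a minimizer $t\ge0$. There $yy'=tK$ by (5), and hence
$$(1+t^2)K=(y')^2+ry^2\ge2\sqrt r\,|yy'|=2\sqrt r\,tK .$$
If $t\ge1$, this forces $t\ge\sqrt r$. Then $K(t)\ge1+t^2>K(0)$, which is impossible. So $t<1$, and the same inequality gives $t<1/\sqrt r$.

The function $f=h_je^{-t^2/4}$ solves $f''+(j+\tfrac12-\tfrac{t^2}4)f=0$. By Sturm comparison, its zeros are at least $\pi/\sqrt{j+1/2}$ apart. Both $y$ and $y''=\sqrt{r(r-1)}\,h_{r-2}$ vanish at $0$, so neither vanishes on $(0,1/\sqrt r]$. They have opposite signs there, because $y'''(0)=-ky'(0)$. By (5) and $K'(0)=0$, the function $K$ is nondecreasing on this interval. Thus $K(t)\ge K(0)$. ∎

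### B. Proof of Lemma 2

We use the following bound from [26]. For independent centered $d_1\times d_2$ matrices $X_i$,
$$\mathbb E\Big\|\sum_iX_i\Big\|\le c\sqrt{V\log(d_1+d_2)}+c\log(d_1+d_2)\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}, \tag{6}$$
where $V=\max\{\|\sum_i\mathbb EX_iX_i^\top\|,\|\sum_i\mathbb EX_i^\top X_i\|\}$ and $c$ is absolute.

Below, implied constants depend only on $k$. Gaussian concentration gives $\mathbb E\max_i(\|g_i\|^2+d)^{2k}=O((d+\log n)^{2k})$. The quantity
$$e_n=\sqrt{\frac{d^k\log d}n}+\frac{(d+\log n)^k\log d}n$$
is as small as we wish when $C$ is large. It suffices to prove each statement with probability $0.99$.

*(I)* Let $\varphi(g)$ be the vector of orthonormal Hermite polynomials of degree at most two, so that $\|\varphi(g)\|^2=O((\|g\|^2+d)^2)$. Cauchy–Schwarz and hypercontractivity give $\mathbb E\|\varphi\|^2q^2=O(d^2)\,\mathbb Eq^2$ for every $q$ of degree at most two. Apply (6) to $X_i=(\varphi(g_i)\varphi(g_i)^\top-I)/n$, for which $V=O(d^2/n)$. This gives $\mathbb E\|P_n\varphi\varphi^\top-I\|=O(e_n)$. By Markov's inequality the norm is at most $1$ with probability $0.99$.

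*(II)* The sets $\{|q|\le r\}$ form a class of VC dimension $O(d^2)$. With probability $0.99$, their empirical and Gaussian measures differ by at most $\theta$. If $\|q\|_G>r/\sqrt\theta$, Carbery–Wright then gives $P_n(|q|\le r)\le c_0\theta^{1/4}+\theta\le\alpha\delta/2$.

*(III)* Fix $a,b$, and view $H=H_{a+b}$ as a $d^a\times d^b$ matrix. Let
$$Z=\sup_{\|A\|_*\le1}\Big(\frac1n\sum_i|\langle A,H(g_i)\rangle|-\mathbb E|\langle A,H(g)\rangle|\Big)\ge0 .$$
Symmetrization, the contraction principle [27], and the duality of the nuclear and operator norms give
$$\mathbb EZ\le4\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iH(g_i)\Big\|,$$
where the $\epsilon_i$ are independent random signs.

For a unit vector $p\in\mathbb R^{d^a}$, summing over the coordinate vectors $e$ of $\mathbb R^{d^b}$ yields
$$\mathbb E\|H(g)^\top p\|^2=\sum_e\mathbb E\langle pe^\top,H(g)\rangle^2\le(2k)!\,d^k .$$
The same bound holds on the other side, so $V=O(d^k/n)$. Also, $H(g)$ is a signed sum of boundedly many tensor products of copies of $g$ and $I$. Hence $\|H(g)\|\le\|H(g)\|_F=O((\|g\|^2+d)^k)$.

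By (6), $\mathbb EZ=O(e_n)$. With probability $0.99$ we therefore have $Z\le1/\sqrt m$ for all $(k+1)^2$ pairs $(a,b)$. Since $\mathbb E|\langle A,H(g)\rangle|\le\sqrt{(2k)!}\,\|A\|_F$, statement (III) follows by homogeneity. ∎
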